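# Convergence in KL Divergence of a Heated Langevin Algorithm under $L^2$ Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a distribution that satisfies a log-Sobolev inequality (LSI) when the score estimator is accurate only in $L^2$. Guarantees in total variation become vacuous once the total squared error exceeds a constant, as it does when the error per coordinate is fixed. Guarantees on the Kullback–Leibler (KL) divergence of the output from the target remain informative, but have needed an exponential moment of the error.

We remove this assumption. Our sampler starts from one held-out data point, runs Langevin dynamics at a slightly raised temperature, and slowly *increases* the noise level of the score. Suppose the estimates are the noised scores of some probability model, with score matching loss $\varepsilon$. Then the KL divergence of the output from the target smoothed at variance $t$ is $\tilde O((1+1/(\alpha t))^2\varepsilon)$, where $\alpha$ is the LSI constant. This holds for errors of every size. The dimension enters only through a logarithm, and Lipschitz constants affect only the step size.

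We show that the data point, some form of isoperimetry, and a power of $1/(\alpha t)$ are each necessary. For arbitrary vector fields, the bound holds with one additional term that can be evaluated without the true score.

## 1 Introduction

Score matching controls the mean squared error of a score estimator under the data distribution $\nu$. A sampler evaluates the estimator under its own distribution $\rho$. When the total error $\varepsilon$ is much smaller than one, Girsanov's theorem shows that the two nearly coincide. But $\varepsilon$ is a sum over $d$ coordinates, so a model with a small fixed error per pixel has $\varepsilon=\delta d$. Then $\rho$ and $\nu$ can be almost singular, and the training loss says nothing directly about the points that the sampler visits.

Write $H_\nu(\rho)=\int\rho\log(\rho/\nu)$. In this regime the direction of the divergence matters. A bound on $H_\rho(\nu)$ says only that $\rho$ covers the data. For example, a mixture of 1% data and 99% noise has $H_\rho(\nu)\le\log100$ [TOB16]. A bound on $H_\nu(\rho)$ constrains typical outputs, and under LSI it controls the Wasserstein distance.

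Wibisono and Yang [WY22] bound $H_\nu(\rho)$ for the Inexact Langevin Algorithm (ILA) under LSI, assuming that the squared error has a bounded moment generating function (MGF). They ask whether an $L^2$ bound could suffice. We give a positive answer for a sampler that has access to one data point.

### 1.1 Related work

For diffusion models, $L^2$ accuracy at all noise levels bounds total variation (TV) and $H_\rho(\nu)$ for general data [CCL+23, CLL23]. The accumulation of TV error under a Poincaré inequality is studied in [GMRR26]. Wasserstein bounds can tolerate large errors, but they depend exponentially on Lipschitz constants of the estimator [KFL22], or assume uniform accuracy [AVD25].

With only the score of the target, the question of [WY22] has a negative answer. Cao, Chen, Sridharan and Wu [CCSW26] show that small $L^p$ error does not make Langevin dynamics converge. Gu, Tian, Yang and Zhu [GTYZ26] show that the MGF assumption is essentially necessary for every algorithm with this access.

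The closest positive results are those of Koehler and Vuong [KV24] and Koehler, Lee and Vuong [KLV25]. They start Langevin dynamics from data, an idea from contrastive divergence [Hin02], and obtain TV guarantees under $L^2$ error. These need the total error to be small.

### 1.2 Our contribution

Our main step is a change of measure that needs no tail assumption. Along the heated dynamics, the score error under the *sampler's* law is bounded by a multiple of the score error under the *data* law. The multiple depends only on the amount of heating, and no isoperimetry is needed (Theorem 1). Under LSI this gives convergence in KL divergence, also in discrete time (Theorem 2). If both scores are Lipschitz and the model has small excess log-loss, ILA itself works, with polynomial dependence on the Lipschitz constants (Theorem 3).

| Reference | Score error | Also uses | Controls | Sample quality at $\varepsilon=\delta d$ |
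|---|---|---|---|---|
| [CCL+23, CLL23] | $L^2$, all levels | | TV, $H_\rho(\nu)$ | no |
| [KV24, KLV25] | $L^2$, one level | data, isoperimetry of modes | TV | no |
| [WY22] | MGF | LSI | $H_\nu(\rho)$ | yes |
| Theorem 2 | $L^2$, all levels of one model | LSI, one data point | $H_{\nu_t}(\rho)$ | yes |

Table 1: Comparison of guarantees. Here $\nu_t=\nu*\mathcal N(0,tI)$.

Theorems 1 and 2 assume that the estimates at different noise levels come from a single probability distribution. This holds for kernel density estimators and other mixture models, but a neural network need not satisfy it. Section 5 treats general estimators.

We use three known tools: the interpolation method of [VW19], the bound on integrated Fisher information by initial KL divergence used in [BCE+22], and the entropy comparison of two Fokker–Planck equations [BRS16]. To our knowledge, the heating and the resulting change of measure are new.

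## 2 Problem Setting

Throughout, the target $\nu$ is a probability distribution on $\mathbb R^d$ with finite second moment. Let $\nu_t=\nu*\mathcal N(0,tI)$ and $s_t=\nabla\log\nu_t$. We are given estimates $\hat s_t$ for $t\ge t_0>0$, and one sample $X\sim\nu$ that is independent of them.

### 2.1 Sampling with heating

**Heated Langevin dynamics.** Fix $\theta\in(0,1]$. At time $u$ we use the noise level $t(u)=t_0+2\theta u$. Starting from $Y_0=X+\sqrt{t_0}\,Z$ with $Z\sim\mathcal N(0,I)$, we run
$$dY_u=\hat s_{t(u)}(Y_u)\,du+\sqrt{2(1+\theta)}\,dW_u. \tag{1}$$
The extra Brownian noise matches the increase in noise level. With exact scores, the marginal law of $Y_u$ would be $\nu_{t(u)}$.

**Heated Langevin algorithm.** With the same initial point and step size $h$, we run
$$y_{j+1}=y_j+h\,\hat s_{t(jh)}(y_j)+\sqrt{2(1+\theta)h}\,z_j, \tag{2}$$
where the $z_j$ are independent standard Gaussians. Setting $\theta=t_0=0$ gives ILA started from $X$.

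### 2.2 Notations and definitions

The relative Fisher information is $J_\nu(\rho)=\mathbb E_\rho|\nabla\log(\rho/\nu)|^2$, and the entropy is $\operatorname{Ent}(\rho)=-\int\rho\log\rho$. The symbol $\lesssim$ hides absolute constants.

For either process, $\rho_T$ is the law at time $T$, and $\rho_T^x$ is the law given $X=x$. For (2), $T=kh$ after $k$ steps. Repeated runs from the same data point give independent samples from $\rho_T^X$, so we measure the error by
$$\mathbb E\,H_{\nu_{t(T)}}(\rho_T^X)=H_{\nu_{t(T)}}(\rho_T)+I(X;Y_T).$$
Because of the mutual information term, a small error also means that the output has forgotten the data point.

## 3 Main results

### 3.1 Convergence of heated Langevin dynamics

**Assumption 1 (LSI).** For some $\alpha>0$ and all $\rho$, we have $H_\nu(\rho)\le J_\nu(\rho)/(2\alpha)$.

Then $\nu_t$ satisfies LSI with constant $\alpha/(1+\alpha t)$ [VW19]. Also $\operatorname{Cov}(\nu)\preceq I/\alpha$, and Talagrand's inequality $W_2^2(\rho,\nu)\le2H_\nu(\rho)/\alpha$ holds [OV00]. We write
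$$\beta=\frac{\alpha}{1+\alpha t(T)},\qquad I_0=\frac d2\log\Big(1+\frac1{\alpha t_0}\Big).$$

**Assumption 2 ($L^2$ error of a model).** There is a probability distribution $\mu$ with finite second moment such that $\hat s_t=\nabla\log\mu_t$, where $\mu_t=\mu*\mathcal N(0,tI)$, and
$$\frac12\int_{t_0}^\infty\mathbb E_{\nu_t}|\hat s_t-s_t|^2\,dt\le\varepsilon .$$

The left side is the usual excess score matching loss. It equals $H_{\mu_{t_0}}(\nu_{t_0})$, by the identity $\frac d{dt}H_{\mu_t}(\nu_t)=-\frac12J_{\mu_t}(\nu_t)$ [Lyu09]. In particular, it is at most $H_\mu(\nu)$. The model need not satisfy LSI, and almost all of its mass may lie far from the data.

**Assumption 3 (Lipschitz estimator).** For some $L_s<\infty$, the field $\hat s_t$ is $L_s$-Lipschitz for all $t\in[t_0,t(T)]$.

**Theorem 1 (Heated dynamics).** *Suppose Assumptions 2 and 3 hold. Along (1), for every target $\nu$ and every $T>0$,*
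$$H_{\nu_{t(T)}}(\rho_T)\le\frac{\varepsilon}{2\theta},\qquad \int_0^T\mathbb E_{\rho_u}|\hat s_{t(u)}-s_{t(u)}|^2\,du\le\frac{4\varepsilon}{\theta^2}. \tag{3}$$
*If Assumption 1 also holds, then*
$$\mathbb E\,H_{\nu_{t(T)}}(\rho_T^X)\le e^{-\beta T}I_0+\frac{2\varepsilon}{\theta^2}.$$

The proof is in Appendix 7.2. It rests on writing the Fokker–Planck equation as a heat flow with a velocity field:
$$\partial_u\rho_u=\theta\Delta\rho_u+\nabla\cdot(\rho_uv_u),\qquad v_u=\nabla\log\rho_u-\hat s_{t(u)} .$$
We read this equation twice. The divergence of $\rho_u$ from the *model* starts at no more than $\varepsilon$, and decreases at rate at least $\mathbb E|v_u|^2$. So the velocity has total energy at most $\varepsilon$.

The *target* solves the same equation with no velocity and the same initial condition. The term $\theta\Delta$ therefore turns the energy bound into a bound on the divergence and Fisher information of $\rho_u$ from the target. The score of $\rho_u$ is then close to both $\hat s$ and $s$ in $L^2(\rho_u)$, which gives (3).

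### 3.2 Convergence of the heated Langevin algorithm

**Theorem 2 (Heated algorithm).** *Suppose Assumptions 1–3 hold and $h\le1/(16L_s)$. After $k$ steps of (2), with $T=kh$,*
$$\mathbb E\,H_{\nu_{t(T)}}(\rho_T^X)\le e^{-\beta T}I_0+\frac{5\varepsilon+72L_s^2dhT}{\theta^2}.$$

The proof is in Appendix 7.3. Choosing the parameters gives our main guarantee.

**Corollary 1.** *Fix $t>0$, let $t_0=t/2$, and suppose Assumptions 1–3 hold with $\varepsilon>0$. Set*
$$\Lambda=\log\Big(e+\frac{I_0}\varepsilon\Big),\qquad T=\Big(\frac1\alpha+t\Big)\Lambda,\qquad\theta=\frac t{4T}.$$
*With $k=\lceil16L_sT+72L_s^2T^2d/\varepsilon\rceil$ steps of size $T/k$, the output of (2) satisfies*
$$\mathbb E\,H_{\nu_t}(\rho_T^X)\le100\Big(1+\frac1{\alpha t}\Big)^2\Lambda^2\,\varepsilon .$$

When $\varepsilon=\delta d$, the factor $\Lambda$ does not depend on $d$. A small loss per coordinate thus gives a small divergence per coordinate, uniformly in the dimension. We can also compare the output with $\nu$ itself, with no smoothness assumption on $\nu$.

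**Corollary 2.** *In Corollary 1, let $\varepsilon=\delta d$ with $\delta\in(0,1]$, and let $t=\delta^{1/3}/\alpha$. Then*
$$\mathbb E\,W_2^2(\rho_T^X,\nu)\lesssim\frac d\alpha\,\delta^{1/3}\log^2\frac e\delta .$$

**Corollary 3.** *Let $\nu=\sum_iw_i\nu^{(i)}$ be a finite mixture of $\alpha$-LSI distributions, and let $S=\sum_iw_i\log(1/w_i)$. Under Assumptions 2 and 3, Corollary 1 holds with $\varepsilon$ replaced by $\varepsilon+S$ in the parameters and in the bound.*

So the per-coordinate KL guarantee allows $e^{o(d)}$ arbitrarily separated modes. The corollaries are proved in Appendix 7.4.

### 3.3 Convergence without heating

When both scores are Lipschitz, we can use ILA itself and sample the unsmoothed target. The MGF assumption is replaced by two averages over the data.

**Theorem 3 (ILA).** *Let $\nu$ satisfy Assumption 1 and have an $L$-Lipschitz score $s$. Let $\mu$ be a probability density with an $L_s$-Lipschitz score $\hat s$. Put*
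$$M=L+L_s,\qquad\varepsilon=H_\mu(\nu),\qquad\varepsilon_2=\mathbb E_\nu|\hat s-s|^2.$$
*Run ILA with $\hat s$ from $X\sim\nu$, with $h\le1/(16M)$ and $T=kh\ge1/\alpha$. Then*
$$\mathbb E\,H_\nu(\rho_T^X)\lesssim e^{-\alpha T}d\log\frac1{\alpha h}+\frac{\varepsilon_2}\alpha+\frac{M^2T}\alpha\big(\varepsilon+L_s^2dhT\big).$$
*Moreover, $\varepsilon_2\lesssim M\sqrt{d\varepsilon}+M\varepsilon$.*

The proof is in Appendix 7.5. A synchronous coupling argument would amplify the error by $e^{L_sT}$. Here the amplification is polynomial.

## 4 Comparing different assumptions

We next show that three features of Corollary 1 are necessary. A *procedure* knows $\mu$ exactly, receives $n$ independent samples from $\nu$, and returns a distribution $\rho$. It may be randomized, and its computation is unlimited.

**Theorem 4 (Lower bounds).**

(a) *The data point is necessary. Fix $t,A>0$. There is a model $\mu$ such that every procedure with $n=0$ has $\mathbb E H_{\nu_t}(\rho)\ge A$ for some $1$-LSI target with $H_\mu(\nu)\le\log2$.*

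(b) *Isoperimetry cannot be dropped. Fix $t>0$ and $d\ge15$. There is a model $\mu$ on $\{\pm4\sqrt t\}^d$ such that every procedure with $n\le e^{d/16}$ has $\mathbb E H_{\nu_t}(\rho)\ge d/32-2$ for some target with $H_\mu(\nu)=\log2$.*

(c) *A power of $1/t$ is necessary. Let $t$ be below a sufficiently small absolute constant, let $m\ge2$ and $d\ge m/t$ be integers, and let $\mu=\mathcal N(0,I)$. Every procedure with $n=1$ has $\mathbb E H_{\nu_t}(\rho)\ge m/(20t)$ for some $1$-LSI target with $H_\mu(\nu)\le\frac m2\log\frac1t$.*

The proof is in Appendix 7.6. By (c), the linear dependence on $\varepsilon$ in Corollary 1 is optimal up to the factor $\Lambda^2$. The best exponent of $1/(\alpha t)$ lies between one and two.

For small errors, a sample from the model can replace the data point. Suppose $H_\mu(\nu)\le\varepsilon$ and $x\sim\mu$. By the inequalities of Markov and Pinsker, $H_{\nu_t}(\rho_T^x)$ is at most ten times the bound in Corollary 1, with probability at least $0.9-\sqrt{\varepsilon/2}$.

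## 5 Application to score-based generative models

We now drop Assumption 2. Let $\hat s_t$, for $t\in[t_0,t_*]$, be arbitrary vector fields that are continuously differentiable and uniformly Lipschitz in space. They need not be gradients. Let $\pi$ be the prior density at level $t_*$, with $\log\pi$ of at most quadratic growth. The excess loss is
$$\varepsilon=H_\pi(\nu_{t_*})+\frac12\int_{t_0}^{t_*}\mathbb E_{\nu_t}|\hat s_t-s_t|^2\,dt .$$
The per-example loss, or negative evidence lower bound [SDME21], is
$$\ell_t(y)=\mathbb E\Big[-\log\pi(y+W_{t_*-t})+\int_t^{t_*}\Big(\tfrac12|\hat s_r|^2+\nabla\cdot\hat s_r\Big)(y+W_{r-t})\,dr\Big].$$
For $t(T)\le t_*$, define the *consistency defect* along (1) by
$$\Gamma=\mathbb E\Big[\ell_{t(T)}(Y_T)-\ell_{t_0}(Y_0)+\int_0^T\Big((1+\theta)|\hat s_{t(u)}|^2+(1+2\theta)\nabla\cdot\hat s_{t(u)}\Big)(Y_u)\,du\Big].$$

**Theorem 5 (Arbitrary estimators).** *The conclusions of Theorem 1 hold with $\varepsilon$ replaced by $\varepsilon+\Gamma$. In particular, under Assumption 1,*
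$$\mathbb E\,H_{\nu_{t(T)}}(\rho_T^X)\le e^{-\beta T}I_0+\frac{2(\varepsilon+\Gamma)}{\theta^2}.$$
*If $\hat s_t=\nabla\log\mu_t$ and $\pi=\mu_{t_*}$, then $\Gamma=0$.*

The defect is the expectation of an explicit function of the estimator along trajectories started from held-out data. Unlike the MGF error, it does not involve the true score, so it can be estimated by simulation.

We can also avoid the defect by taking the gradient of the per-example loss as the drift.

**Corollary 4.** *The density $\mu\propto e^{-\ell_{t_0}}$ satisfies $H_\mu(\nu_{t_0})\le\varepsilon$. Hence, under Assumption 1, if $s_{t_0}$ and $\nabla\ell_{t_0}$ are Lipschitz, Theorem 3 applies to ILA with drift $-\nabla\ell_{t_0}$ and target $\nu_{t_0}$.*

Both statements are proved in Appendix 7.7.

## 6 Conclusion and discussion

Under LSI, one data point turns a model that covers the data into a sampler whose outputs are close to the data distribution. The loss in accuracy is independent of the dimension up to logarithms, and it remains so when the total score error is large.

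Several questions remain. Our bounds hold for every running time, but their target $\nu_{t(T)}$ becomes noisier with time, so they differ from the fixed-target stability in [WY22]. For general neural estimators we have no a priori bound on $\Gamma$. We do not know whether an efficient sampler can match Corollary 1 with no consistency or smoothness condition. The optimal exponent of $1/(\alpha t)$ is also open.

## 7 Appendix

### 7.1 Auxiliary results

We treat both processes as
$$dY_u=B_u\,du+\sqrt{2(1+\theta)}\,dW_u,\qquad\theta\in[0,1].$$
For (1), $B_u=\hat s_{t(u)}(Y_u)$. For (2), $B_u=\hat s_{t(jh)}(Y_{jh})$ on $[jh,(j+1)h)$.

We write $\|\xi\|^2=\mathbb E|\xi|^2$. Vector fields are evaluated at $Y_u$, and $s,\hat s$ without subscripts are taken at level $t(u)$. Define
$$\bar B=\mathbb E[B_u\mid Y_u],\qquad e=B_u-\hat s,\qquad\bar e=\bar B-\hat s,$$
$$v=\nabla\log\rho_u-\bar B,\qquad a=\nabla\log\rho_u-\hat s,\qquad g=\nabla\log\rho_u-s,$$
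$$V=\int_0^T\|v\|^2du,\qquad A=\int_0^T\|a\|^2du,\qquad D=\int_0^T\|e\|^2du .$$
By Jensen's inequality, $\|\bar e\|\le\|e\|$. The Fokker–Planck equation is
$$\partial_u\rho_u=(1+\theta)\Delta\rho_u-\nabla\cdot(\rho_u\bar B)=\theta\Delta\rho_u+\nabla\cdot(\rho_uv). \tag{4}$$
Let $p_u$ be $\nu_{t(u)}$ or $\mu_{t(u)}$, so that $\partial_up_u=\theta\Delta p_u$. Integration by parts gives
$$\begin{aligned}\frac d{du}H_{p_u}(\rho_u)&=\int\partial_u\rho_u\log\frac{\rho_u}{p_u}-\int\frac{\rho_u}{p_u}\partial_up_u\\&=-\theta J_{p_u}(\rho_u)-\mathbb E\Big\langle v,\nabla\log\frac{\rho_u}{p_u}\Big\rangle.\end{aligned} \tag{5}$$
The same identity holds conditionally on $X=x$.

These are the standard entropy computations of [VW19, BRS16]. The drifts and $\nabla\log p_u$ grow at most linearly, and $\log p_u$ and its Hessian grow at most quadratically. All laws have finite second moments. For (2), the entropy is continuous at the grid times because $y\mapsto y+r\hat s(y)$ is bi-Lipschitz for $r\le h$.

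**Lemma 1 (The velocity is small).** *If $\hat s_t=\nabla\log\mu_t$ and $H_{\mu_{t_0}}(\nu_{t_0})\le\varepsilon$, then $V+A\le2\varepsilon+D$.*

*Proof.* Take $p_u=\mu_{t(u)}$ in (5). Since $a-v=\bar e$,
$$\frac d{du}H_{\mu_{t(u)}}(\rho_u)\le-\mathbb E\langle v,a\rangle=-\tfrac12\|v\|^2-\tfrac12\|a\|^2+\tfrac12\|\bar e\|^2 .$$
Now integrate. The initial divergence is at most $\varepsilon$ because $\rho_0=\nu_{t_0}$, and the final divergence is nonnegative. ∎

**Lemma 2 (Effect of heating).** *For any estimator and $\theta\in(0,1]$,*
$$H_{\nu_{t(T)}}(\rho_T)\le\frac V{2\theta},\qquad\int_0^T\|B_u-s\|^2du\le D+\frac{4V}{\theta^2}.$$

*Proof.* Take $p_u=\nu_{t(u)}$ in (5). Then
$$\frac d{du}H_{\nu_{t(u)}}(\rho_u)=-\theta\|g\|^2-\mathbb E\langle v,g\rangle\le-\frac\theta2\|g\|^2+\frac1{2\theta}\|v\|^2 .$$
The initial divergence is zero. Integration gives the first claim, and also $\int_0^T\|g\|^2du\le V/\theta^2$. Since $\bar B-s=g-v$, the triangle inequality gives
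$$\int_0^T\|\bar B-s\|^2du\le(1+1/\theta)^2V\le4V/\theta^2 .$$
Finally, $\bar B$ is the orthogonal projection of $B_u$ onto functions of $Y_u$. Hence
$$\|B_u-s\|^2=\|B_u-\bar B\|^2+\|\bar B-s\|^2\le\|e\|^2+\|\bar B-s\|^2.\qquad∎$$

**Lemma 3 (Forgetting the data point).** *Under Assumption 1, the function $G(u)=\mathbb E\,H_{\nu_{t(u)}}(\rho_u^X)$ satisfies, for $0\le r\le T$,*
$$G(T)\le e^{-\beta(T-r)}G(r)+\frac12\int_r^Te^{-\beta(T-u)}\|B_u-s\|^2du .$$
*If $t_0>0$, then $G(0)\le I_0$.*

*Proof.* This is the entropy estimate of [WY22], applied conditionally. Let $g^x=\nabla\log\rho_u^x-s$. By (5),
$$\begin{aligned}\frac d{du}H_{\nu_{t(u)}}(\rho_u^x)&=-(1+\theta)J_{\nu_{t(u)}}(\rho_u^x)+\mathbb E\big[\langle B_u-s,g^x\rangle\mid X=x\big]\\&\le-\tfrac12J_{\nu_{t(u)}}(\rho_u^x)+\tfrac12\mathbb E\big[|B_u-s|^2\mid X=x\big].\end{aligned}$$
Each $\nu_{t(u)}$ is $\beta$-LSI. Apply Grönwall's inequality and average over $x$.

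For the last claim, $G(0)=\operatorname{Ent}(\nu_{t_0})-\frac d2\log(2\pi et_0)$. The covariance of $\nu_{t_0}$ is at most $(1/\alpha+t_0)I$, and Gaussians maximize entropy at fixed covariance. ∎

### 7.2 Proof of Theorem 1

Along (1) we have $D=0$ and $v=a$. Lemma 1 gives $V\le\varepsilon$. Lemma 2 then gives (3), and Lemma 3 gives the remaining bound. ∎

### 7.3 Proof of Theorem 2

It remains to bound the discretization error.

**Lemma 4.** *Under the hypotheses of Lemma 1 and Assumption 3, if $h\le1/(16L_s)$, then along (2),*
$$D\le\tfrac25\varepsilon+\tfrac{144}5L_s^2dhT .$$

*Proof.* We first bound the change in the score between noise levels, as in [LLT22]. Let $t=t(jh)$ and $0<r\le2h$. Then $\hat s_{t+r}(y)=\mathbb E\,\hat s_t(\xi)$, where $\xi$ has density proportional to $\mu_t(x)e^{-|x-y|^2/(2r)}$. Put $b^2=\mathbb E|\xi-y|^2$. Integration by parts gives
$$b^2=rd+r\,\mathbb E\langle\xi-y,\hat s_t(\xi)\rangle\le rd+rb\,|\hat s_t(y)|+rL_sb^2 .$$
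Using $rL_s\le1/4$ and $rb|\hat s_t(y)|\le b^2/4+r^2|\hat s_t(y)|^2$, we obtain
$$|\hat s_{t+r}(y)-\hat s_t(y)|^2\le L_s^2b^2\le L_s^2\big(4hd+8h^2|\hat s_t(y)|^2\big).$$

For $u\in[jh,(j+1)h)$, split
$$e=\big[\hat s_{t(jh)}(Y_{jh})-\hat s_{t(u)}(Y_{jh})\big]+\big[\hat s_{t(u)}(Y_{jh})-\hat s_{t(u)}(Y_u)\big].$$
Since $\|Y_u-Y_{jh}\|^2\le h^2\|B_u\|^2+4hd$, it follows that
$$\|e\|^2\le16L_s^2hd+18L_s^2h^2\|B_u\|^2. \tag{6}$$

Another integration by parts gives
$$\|a\|^2=\|\nabla\log\rho_u\|^2+2\,\mathbb E\,\nabla\cdot\hat s+\|\hat s\|^2\ge\|\hat s\|^2-2L_sd .$$
Therefore $\|B_u\|^2\le2\|e\|^2+2\|a\|^2+4L_sd$. Substitute this into (6), and use $36L_s^2h^2\le1/7$ and $72L_sh\le9/2$. This yields
$$\|e\|^2\le24L_s^2hd+\|a\|^2/6 .$$
By Lemma 1, $D\le24L_s^2dhT+(2\varepsilon+D)/6$. Since $D$ is finite by (6), we can rearrange to get the claim. ∎

*Proof of Theorem 2.* By Lemmas 1, 2 and 4,
$$\frac12\int_0^T\|B_u-s\|^2du\le\frac{8\varepsilon+5D}{2\theta^2}\le\frac{5\varepsilon+72L_s^2dhT}{\theta^2}.$$
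Now apply Lemma 3 with $r=0$. ∎

### 7.4 Proofs of Corollaries 1–3

*Corollary 1.* The parameters give $t(T)=t$, $\beta T=\Lambda$, $\theta\le1/4$ and $h\le1/(16L_s)$. They also give $e^{-\beta T}I_0\le\varepsilon$ and $72L_s^2dhT\le\varepsilon$. So the bound in Theorem 2 is at most $\varepsilon+6\varepsilon/\theta^2$, where $1/\theta^2=16(1+1/(\alpha t))^2\Lambda^2$. ∎

*Corollary 2.* Here $\Lambda\lesssim\log(e/\delta)$, $\beta\ge\alpha/2$ and $1+1/(\alpha t)\le2\delta^{-1/3}$. Talagrand's inequality for $\nu_t$ and the bound $W_2^2(\nu_t,\nu)\le td$ give
$$W_2^2(\rho,\nu)\le8H_{\nu_t}(\rho)/\alpha+2td.$$
Now apply Corollary 1. ∎

*Corollary 3.* Put $\varepsilon_i=H_{\mu_{t_0}}(\nu^{(i)}_{t_0})$. Since $\nu_r\ge w_i\nu_r^{(i)}$ for every $r$,
$$\sum_iw_i\varepsilon_i=H_{\mu_{t_0}}(\nu_{t_0})+\sum_iw_iH_{\nu_{t_0}}(\nu_{t_0}^{(i)})\le\varepsilon+S,$$
and $H_{\nu_t}(\rho)\le H_{\nu_t^{(i)}}(\rho)+\log(1/w_i)$.

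Condition on the component that generated $X$, and apply Theorem 2 to that component. Its bound is affine in $\varepsilon_i$. Averaging therefore gives at most $(1+6/\theta^2)(\varepsilon+S)+S$, which is within the stated bound. ∎

### 7.5 Proof of Theorem 3

We use Appendix 7.1 with $\theta=t_0=0$, so that $\beta=\alpha$. Lemmas 1 and 4 give $V+D\lesssim\varepsilon+L_s^2dhT$.

**Error along the chain.** Equation (4) is now a continuity equation with velocity $-v$. The Wasserstein distance is at most the length of the path [AGS08, Theorem 8.3.1], so for $u\le T$,
$$W_2^2(\rho_u,\nu)\le\Big(\int_0^u\|v\|\Big)^2\le TV.$$
The field $\hat s-s$ is $M$-Lipschitz. Under an optimal coupling of $\rho_u$ and $\nu$, this gives
$$\|B_u-s\|^2\le2\|e\|^2+4\varepsilon_2+4M^2TV .$$
Lemma 3 with $r=h$ then yields
$$G(T)\le e^{-\alpha(T-h)}G(h)+D+\frac{2\varepsilon_2+2M^2TV}\alpha. \tag{7}$$

**The first step.** Let $f=-\log\nu$. By smoothness,
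$$\begin{aligned}\mathbb Ef(Y_h)&\le\operatorname{Ent}(\nu)-h\,\mathbb E_\nu\langle s,\hat s\rangle+\tfrac L2h^2\,\mathbb E_\nu|\hat s|^2+Lhd\\&\le\operatorname{Ent}(\nu)+h\varepsilon_2+d/2 .\end{aligned}$$
The second line uses $Lh\le1/2$ and $-2\langle s,\hat s\rangle+|\hat s|^2\le|\hat s-s|^2$. Since $\operatorname{Ent}(\nu)\le\frac d2\log(2\pi e/\alpha)$,
$$G(h)=\mathbb Ef(Y_h)-\frac d2\log(4\pi eh)\le\frac d2\log\frac e{2\alpha h}+h\varepsilon_2 .$$
The Cramér–Rao inequality gives $\alpha\le L$. Hence $\alpha h\le1/16$ and $M^2T/\alpha\ge1$, and (7) proves the first claim.

**The bound on $\varepsilon_2$.** We use a transport argument that also appears in [Bal26]. Let $w=s-\hat s$ and $\Phi=\mathrm{id}-\lambda w$, with $0<\lambda\le1/(2M)$. The matrix $\nabla w$ is symmetric, with norm at most $M$. Use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, together with the smoothness of $\log\mu$, to get
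$$0\le H_\mu(\Phi_\#\nu)\le\varepsilon+\lambda\,\mathbb E_\nu\big[\nabla\cdot w+\langle\hat s,w\rangle\big]+\lambda^2M^2d+\tfrac12L_s\lambda^2\varepsilon_2 .$$
The expectation equals $-\varepsilon_2$, by integration by parts. Thus $\frac34\varepsilon_2\le\varepsilon/\lambda+\lambda M^2d$. Choose $\lambda=M^{-1}\min\{1/2,\sqrt{\varepsilon/d}\}$, or let $\lambda\to0$ if $\varepsilon=0$. ∎

### 7.6 Proof of Theorem 4

**(a)** Let $\nu^\pm=\mathcal N(\pm b,I)$ and $\mu=(\nu^++\nu^-)/2$. Then $H_\mu(\nu^\pm)\le\log2$. For every $\rho$, Jensen's inequality gives
$$H_{\nu_t^+}(\rho)+H_{\nu_t^-}(\rho)\ge-2\log\int\sqrt{\nu_t^+\nu_t^-}=\frac{|b|^2}{1+t}.$$
The procedure behaves identically on the two targets. Take $|b|^2=2A(1+t)$.

**(b)** Let $N=\lfloor e^{d/8}/2\rfloor\ge e^{d/8}/3$. A greedy packing and Hoeffding's inequality give $2N$ points of $\{\pm4\sqrt t\}^d$ with pairwise Hamming distances at least $d/4$. The open balls of radius $2\sqrt{td}$ around them are disjoint. Gaussian noise of variance $t$ leaves such a ball with probability at most $e^{-d/2}$.

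Let $\mu$ be uniform on these points. Group them in pairs, and choose one point from each pair independently and uniformly. Let $\nu$ be uniform on the chosen points. Then $H_\mu(\nu)=\log2$.

Let $E$ be the complement of the union of the balls around the chosen points that were not sampled. Then
$$\nu_t(E)\le n/N+e^{-d/2}\le4e^{-d/16}.$$
Given the samples, the choices in the unsampled pairs remain uniform. Each fixed point of $\mathbb R^d$ therefore lies in $E$ with conditional probability at least $1/2$, so $\mathbb E\rho(E)\ge1/2$. Data processing gives
$$H_{\nu_t}(\rho)\ge\rho(E)\log\frac1{\nu_t(E)}-\log2 .$$
The average of the right side is at least $d/32-2\log2\ge d/32-2$.

**(c)** Let $P$ be the projection onto a uniformly random $m$-dimensional subspace, and let $\nu=\mathcal N(0,I-(1-t)P)$. This target is $1$-LSI, and $H_\mu(\nu)\le\frac m2\log\frac1t$.

Let $\gamma=\mathcal N(0,(1+t)I)$. We may assume $H_\gamma(\rho)<\infty$, since otherwise $H_{\nu_t}(\rho)=\infty$. Then
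$$H_{\nu_t}(\rho)=H_\gamma(\rho)+\frac{1-t}{4t(1+t)}\,\mathbb E_\rho|Py|^2-\frac m2\log\frac{1+t}{2t}. \tag{8}$$

Let $\Pi$ be the projection onto the orthogonal complement of the sample $X$. The matrix $\mathbb E[P\mid X]$ has trace $m$, lies between $0$ and $I$, and is invariant under orthogonal maps that fix $X$. Hence
$$\mathbb E[P\mid X]\succeq\frac{m-1}{d-1}\Pi\succeq\frac m{2d}\Pi .$$
Talagrand's inequality for $\gamma$ gives
$$(1+t)(d-1)=\mathbb E_\gamma|\Pi y|^2\le2\,\mathbb E_\rho|\Pi y|^2+4(1+t)H_\gamma(\rho).$$

Given $X$, the output $\rho$ is independent of $P$. Averaging (8) over $P$ therefore gives at least
$$H_\gamma(\rho)+\frac{(1-t)m}{8td}\Big(\frac{d-1}2-2H_\gamma(\rho)\Big)-\frac m2\log\frac1t .$$
Since $d\ge m/t$, the total coefficient of $H_\gamma(\rho)$ is nonnegative. The other terms sum to at least $(1-t)^2m/(16t)-\frac m2\log\frac1t$. This exceeds $m/(20t)$ for small $t$. ∎

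### 7.7 Proofs of Theorem 5 and Corollary 4

Let $p$ have finite entropy and finite second moment, and let $p^r=p*\mathcal N(0,(r-t)I)$. Integration by parts gives
$$\mathbb E_{p^r}\big[\tfrac12|\hat s_r|^2+\nabla\cdot\hat s_r\big]=\tfrac12\mathbb E_{p^r}|\hat s_r-\nabla\log p^r|^2-\tfrac12\mathbb E_{p^r}|\nabla\log p^r|^2 .$$
By de Bruijn's identity, the subtracted term is $\frac d{dr}\operatorname{Ent}(p^r)$. Therefore
$$\mathbb E_p\ell_t-\operatorname{Ent}(p)=H_\pi(p^{t_*})+\frac12\int_t^{t_*}\mathbb E_{p^r}|\hat s_r-\nabla\log p^r|^2dr\ \ge0. \tag{9}$$
For $p=\nu_{t_0}$ and $t=t_0$, this quantity equals $\varepsilon$.

*Proof of Theorem 5.* Along (1),
$$\frac d{du}\operatorname{Ent}(\rho_u)=(1+\theta)\|\nabla\log\rho_u\|^2+\mathbb E\,\nabla\cdot\hat s,$$
$$\|v\|^2=\|\nabla\log\rho_u\|^2+2\,\mathbb E\,\nabla\cdot\hat s+\|\hat s\|^2 .$$
Eliminating $\|\nabla\log\rho_u\|^2$ and integrating gives
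$$(1+\theta)V=\operatorname{Ent}(\rho_T)-\operatorname{Ent}(\nu_{t_0})+\int_0^T\mathbb E\big[(1+\theta)|\hat s|^2+(1+2\theta)\nabla\cdot\hat s\big]du .$$
By (9), $\operatorname{Ent}(\rho_T)\le\mathbb E\,\ell_{t(T)}(Y_T)$ and $\operatorname{Ent}(\nu_{t_0})=\mathbb E\,\ell_{t_0}(Y_0)-\varepsilon$. Hence $V\le\varepsilon+\Gamma$. Lemmas 2 and 3 do not use Assumption 2, so they give the stated bounds.

Now suppose $\hat s_t=\nabla\log\mu_t$ and $\pi=\mu_{t_*}$. The right side of (9) is then $H_{\mu_t}(p)$, so $\mathbb E_p\ell_t=-\mathbb E_p\log\mu_t$. The heat equation gives $\partial_t\log\mu_t=\frac12(\nabla\cdot\hat s_t+|\hat s_t|^2)$. By Itô's formula,
$$\frac d{du}\mathbb E\log\mu_{t(u)}(Y_u)=\mathbb E\big[(1+\theta)|\hat s|^2+(1+2\theta)\nabla\cdot\hat s\big].$$
Integrating shows that $\Gamma=0$. ∎

*Proof of Corollary 4.* Apply (9) to $p\propto e^{-\ell_{t_0}}$ restricted to a ball. It shows that the integral of $e^{-\ell_{t_0}}$ over every ball is at most one, so $Z=\int e^{-\ell_{t_0}}\le1$. Consequently,
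$$H_\mu(\nu_{t_0})=\mathbb E_{\nu_{t_0}}\ell_{t_0}-\operatorname{Ent}(\nu_{t_0})+\log Z\le\varepsilon.\qquad∎$$
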